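# Minimax Rates for Private Heavy-Tailed Estimation and Optimization with Arbitrary Individual Privacy Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private (DP) mean estimation and stochastic convex optimization under the coordinate-wise moment condition of Kamath, Liu, and Zhang, when every user has their own privacy budget. We determine the minimax rate for every list of budgets, every dimension, and every moment order $k\ge2$. Our bounds match up to universal constants under concentrated DP, and up to a polylogarithmic factor under pure DP. Both rates are given by a one-dimensional maximization. As a consequence, no fixed number of privacy levels captures the value of individual budgets. For every $k>2$ we construct budgets that allow the non-private rate, while every rounding of them to $r$ levels loses a polynomial factor.

## 1 Introduction

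In stochastic convex optimization (SCO), we receive i.i.d. samples $x_1,\dots,x_n\sim\mathcal D$ and try to minimize the population risk $L_{\mathcal D}(w)=\mathbb E\,\ell(w,x)$. Private algorithms for this problem usually assume bounded gradients. Following [WXDX20], Kamath, Liu, and Zhang [KLZ22] assume only that each coordinate of the gradient has a bounded $k$-th moment. They prove that estimating the mean of such a distribution incurs error of order
$$\sqrt{\frac dn}+\sqrt d\Big(\frac{\sqrt d}{\varepsilon n}\Big)^{1-1/k}\qquad\text{and}\qquad\sqrt{\frac dn}+\sqrt d\Big(\frac{d}{\varepsilon n}\Big)^{1-1/k}\tag{1}$$
under concentrated DP (CDP) and pure DP, respectively, and that the same lower bounds apply to SCO. Later algorithms attain these rates for SCO up to logarithms [ALT24, Low26]. With one budget $\varepsilon$ shared by all users, there is thus little left to improve.

The private terms in (1) come from the bias of clipping. They are proved with distributions in which a rare event carries the entire mean. This makes them sensitive to the assumption of a shared budget: a few users who ask for less protection can report on the rare events, while the others account for the common ones.

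We ask how far (1) can be improved when user $i$ has budget $\varepsilon_i$, as in personalized DP [JYC15, AGK17].

### 1.1 Results

We answer this question for every *profile* $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)\in[0,\infty]^n$. For $s>0$, put
$$\iota_i(s)=\begin{cases}\min\{s^2,\ \varepsilon_is\}&\text{under CDP},\\ \min\{s^2,\ \varepsilon_is,\ \varepsilon_i\}&\text{under pure DP},\end{cases}\qquad I(s)=\sum_{i=1}^n\iota_i(s),$$
and define
$$\Psi=\max_{0<s\le\sqrt d}\ s\cdot\min\Big\{1,\frac d{I(s)}\Big\}^{1-1/k}.\tag{2}$$

**Theorem 1.1** (Informal, see Theorems 4.2 and 6.1). *Consider distributions on $\mathbb R^d$ with bounded coordinate-wise $k$-th moments and mean of norm at most $\sqrt d$. The minimax $\ell_2$ error of mean estimation is $\Theta(\Psi)$ under $\boldsymbol\varepsilon$-CDP. Under $\boldsymbol\varepsilon$-DP it lies between $\Omega(\Psi)$ and $O(\Psi\log^{5/2}(2nd))$. All constants are universal.*

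**Theorem 1.2** (Informal, see Theorems 5.1 and 6.2). *Under the assumptions of [KLZ22], the minimax excess risk has order $\min\{1,\Psi\}$ for convex losses and $\min\{1,\Psi^2\}$ for strongly convex losses. This holds up to constants under $\boldsymbol\varepsilon$-CDP, and up to polylogarithmic factors under $\boldsymbol\varepsilon$-DP.*

For equal budgets, (2) reduces to (1), capped at $\sqrt d$. Its two terms arise from $s=\sqrt{d/n}$ and $s=\sqrt d$. For a general profile, intermediate values of $s$ matter. The separation between pure DP and CDP is caused entirely by the third entry of $\iota_i$. For example, if all $\varepsilon_i\le1$, the pure rate is the larger of the CDP rate and $\sqrt d\min\{1,d/\sum_i\varepsilon_i\}^{1-1/k}$.

The closest prior work treats light-tailed data. For bounded scalars, an affine estimator with weights proportional to $\min\{\varepsilon_i,t\}$ is minimax optimal [FMMO22, CMC25]. Tight bounds for Gaussians appear in [DG26]. We know of no earlier matching bounds for general profiles with heavy tails, or for $\ell_2$ estimation under pure DP in high dimension, even with bounded data.

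Earlier results also suggest that personalization is worth little. Cyffers and Ziani [CZ26] find that the best affine estimator gains little over one that uses a single common budget. For bounded data with public samples and approximate DP, it is optimal either to discard the private samples or to treat all samples as private [LLHR24, UMBGA24].

In our setting the conclusion is different. Call $\boldsymbol\varepsilon'$ an *$r$-level rounding* of $\boldsymbol\varepsilon$ if $\varepsilon_i'\le\varepsilon_i$ for all $i$ and $\boldsymbol\varepsilon'$ takes at most $r$ positive values.

**Theorem 1.3** (Informal, see Theorem 6.3). *For every $k>2$ there are profiles with $\Psi=O_k(\sqrt{d/n})$ for which every $r$-level rounding is polynomially worse. In particular:*

- *For $d=1$, $k=3$ and budgets in $(0,1]$, the error rises from $O(n^{-1/2})$ to $\Omega(r^{-1}n^{-3r/(6r+1)})$.*
- *For bounded data under pure DP, the error rises by a factor $\tilde\Omega(r^{-1}d^{1/(4r+2)})$.*

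Our CDP mean estimator is a weighted sum plus Gaussian noise. We make no efficiency claim for the pure DP estimator. We remove the smoothness assumption in SCO only under CDP (Theorem 5.2).

### 1.2 Techniques

**Lower bounds.** With probability $q$, a sample is an outlier drawn from a product distribution with mean of norm about $s$. Informally, such an outlier lets user $i$ contribute $\iota_i(s)$ units of information, and about $d$ units are needed. Taking $q\approx d/I(s)$ gives (2).

Rare outliers go back to [BD14], and [Nar23] combines them with fingerprinting [BUV14]. We use a van Trees identity [GL95] for CDP and a mutual information argument for pure DP. In both, the users whose privacy constraint we invoke depend on $s$.

**Upper bounds.** We start from the weights of [FMMO22, CMC25], but let the threshold $t$ depend on the norm of the sample. Large samples are then counted mostly through users with large budgets. This removes most of the clipping bias, and adding Gaussian noise settles the CDP case.

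Under pure DP, additive noise would lose a factor $\sqrt d$. We instead run the exponential mechanism [MT07] with a score built from clipped one-dimensional projections, in the spirit of [HKM22]. The main new ingredient is a penalty on directions in which many samples are large. Each user's share of the penalty is capped by their budget. Even so, a PAC-Bayesian margin argument (cf. [McA03]) shows that the penalty covers what clipping removes from all users together.

This confines the error to a thickened convex hull of the normalized samples, a set of small Gaussian width. A chain of random projections then converts this into an $\ell_2$ guarantee. Recursion over subspaces and random projections were used for bounded data in [HT10] and [Nik23], respectively.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $C,c$ for positive universal constants. Let $p=k/(k-1)$ and $\Lambda=\log(2nd)$.

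### 2.1 Privacy Preliminaries

**Definition 2.1.** An algorithm $\mathcal A$ is *$\boldsymbol\varepsilon$-DP* if, for every $i$, all datasets $X,X'$ differing only in entry $i$, and every event $S$,
$$\Pr[\mathcal A(X)\in S]\le e^{\varepsilon_i}\Pr[\mathcal A(X')\in S].$$
It is *$\boldsymbol\varepsilon$-CDP* if, for the same pairs, the Rényi divergences satisfy $D_\alpha(\mathcal A(X)\|\mathcal A(X'))\le\alpha\varepsilon_i^2/2$ for all $\alpha>1$.

The profile is public and does not depend on the data. The following standard facts [MT07, BS16] concern one pair of datasets at a time, so they hold user by user.

- $\boldsymbol\varepsilon$-DP implies $\boldsymbol\varepsilon$-CDP.
- Under adaptive composition, the $\varepsilon_i$ add for DP and the $\varepsilon_i^2$ add for CDP.
- Adding $N(0,\sigma^2I_d)$ is $\boldsymbol\varepsilon$-CDP if user $i$ can move the statistic by at most $\sigma\varepsilon_i$.
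- Sampling with density proportional to $e^{-F/\tau}$ is $\boldsymbol\varepsilon$-DP if user $i$ can change $F$ pointwise by at most $\tau\varepsilon_i/2$.

### 2.2 Problem Setup

A random vector $x$ with mean $\mu$ has *bounded $k$-th moments* if $\mathbb E|x_j-\mu_j|^k\le1$ for every coordinate $j$. By Jensen's inequality, this gives
$$(\mathbb E\|x\|^k)^{1/k}\le\sqrt d+\|\mu\|.$$

We allow $k=\infty$, meaning that $|x_j-\mu_j|\le1$ almost surely and $p=1$. The lower bounds hold verbatim in that case. The upper bounds follow by taking a large finite $k$, since their constants do not depend on $k$ and $\Psi$ converges as $k\to\infty$.

**Assumption 2.2** (following [KLZ22]).

1. $\mathcal W\subset\mathbb R^d$ is a convex body of diameter $M$.
2. Each $\ell(\cdot,x)$ is non-negative and convex, with $L$-Lipschitz gradient.
3. The population minimizer $w^*$ satisfies $\nabla L_{\mathcal D}(w^*)=0$.
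4. For each $w$, the gradient $\nabla\ell(w,x)$ has bounded $k$-th moments and a mean of norm at most $R$.

**Lemma 2.3.** *We have $\sqrt{d/n}\le\Psi\le\sqrt d$, and halving all budgets at most doubles $\Psi$. If $\Psi<\sqrt d$, then*
$$I(s)\ge d\,(s/\Psi)^p\qquad\text{for all }s\in[\Psi,\sqrt d].\tag{3}$$

*Proof.* Since $I(s)\le ns^2$, the choice $s=\sqrt{d/n}$ gives the lower bound. Halving the budgets reduces $I$ by at most a factor of two. For $s>\Psi$, (2) gives $\min\{1,d/I(s)\}\le(\Psi/s)^p<1$, which is (3). The case $s=\Psi$ follows by continuity. ∎

When $\Psi=\sqrt d$, a constant output satisfies all our upper bounds. In proving them we therefore assume $\Psi<\sqrt d$, and write $\kappa=\Psi/d$.

## 3 A Framework for Stochastic Convex Optimization

Under Assumption 2.2, the heavy tails can be confined to a single mean estimation problem. Fix $w_0\in\mathcal W$ and let
$$f(w,x)=\ell(w,x)-\ell(w_0,x)-\langle\nabla\ell(w_0,x),w-w_0\rangle .$$
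This function is convex and $LM$-Lipschitz in $w$, with values in $[0,LM^2/2]$. Put $a_i=\iota_i(\Psi)/I(\Psi)$. Since $I(\Psi)\ge d$ by (3),
$$\sum_ia_i=1,\qquad a_i\le\kappa\min\{\Psi,\varepsilon_i\},\qquad\sum_ia_i^2\le\Psi^2/d.\tag{4}$$

**Algorithm 1.**

1. Run a mean oracle with profile $\boldsymbol\varepsilon/2$ on the vectors $\nabla\ell(w_0,x_i)$. Call its output $\hat g$.
2. Set $\hat L(w)=\sum_ia_if(w,x_i)+\langle\hat g,w-w_0\rangle$.
3. For convex losses, sample $w^{priv}\in\mathcal W$ with density proportional to $\exp(-\hat L(w)/(2\kappa LM^2))$.
4. For $\lambda$-strongly convex losses, instead minimize $\hat L$ over $\mathcal W$, add noise with density proportional to $\exp(-\lambda\|z\|/(4\kappa LM))$, and project onto $\mathcal W$.

Steps 3 and 4 are weighted forms of the mechanisms in [BST14] and [CMS11].

**Theorem 3.1.** *Under Assumption 2.2, Algorithm 1 is $\boldsymbol\varepsilon$-DP or $\boldsymbol\varepsilon$-CDP, according to the guarantee of the oracle. Suppose $\mathbb E\|\hat g-\nabla L_{\mathcal D}(w_0)\|^2\le\mathcal E^2$. Then the expected excess risk is*
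$$O(M\mathcal E+LM^2\Psi)\qquad\text{and}\qquad O\big(L\lambda^{-2}(\mathcal E^2+L^2M^2\Psi^2)\big)$$
*for convex and $\lambda$-strongly convex losses, respectively.*

The proof is in Appendix B.1.

## 4 Mean Estimation Oracle

We first decide how to divide a sample of size $\varrho\ge0$ among the users. Define
$$s(\varrho)=\Psi\max\{1,\varrho\}^{k-1},\qquad b_i(\varrho,s)=\varrho\,\frac{\iota_i(s)}{I(s)},\qquad c_i(\varrho)=\begin{cases}b_i(\varrho,s(\varrho))&\text{if }s(\varrho)\le\sqrt d,\\0&\text{otherwise.}\end{cases}$$

**Lemma 4.1.**

1. *If $s(\varrho)\le s\le\sqrt d$, then $\sum_ib_i(\varrho,s)=\varrho$ and $b_i(\varrho,s)\le\kappa\,\iota_i(s)/s$. In particular, $c_i(\varrho)\le\kappa\min\{s(\varrho),\varepsilon_i\}$. Under pure DP, also $c_i(\varrho)\max\{1,s(\varrho)\}\le\kappa\varepsilon_i$.*
2. *If $\varrho$ is random with $\mathbb E\varrho^k\le1$, then $\sum_i\mathbb E\,c_i(\varrho)^2\le2\Psi^2/d$ and $\mathbb E[\varrho\,\mathbf 1\{s(\varrho)>\sqrt d\}]\le\Psi/\sqrt d$.*

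*Proof.* By (3), $I(s)\ge(s/\kappa)(s/\Psi)^{1/(k-1)}\ge s\varrho/\kappa$, which gives part 1. Hence
$$\sum_ic_i(\varrho)^2\le\kappa s(\varrho)\varrho\le\kappa\Psi(1+\varrho^k).$$
Finally, $s(\varrho)>\sqrt d$ implies $\varrho^{k-1}>\sqrt d/\Psi$, and so $\varrho\le\varrho^k\Psi/\sqrt d$. ∎

**Theorem 4.2.** *Suppose $\mathbb E\|x\|^k\le G^k$, and let $\mu=\mathbb Ex$. There is an $\boldsymbol\varepsilon$-CDP estimator with*
$$\mathbb E\|\tilde\mu-\mu\|^2\le7G^2\Psi^2/d,$$
*and an $\boldsymbol\varepsilon$-DP estimator with*
$$\mathbb E\|\tilde\mu-\mu\|^2\le CG^2\Lambda^5\Psi^2/d.$$
*In each case, $\Psi$ is the rate (2) for that notion of privacy.*

Rescale so that $G=1$. Write $\varrho_i=\|x_i\|$, $c_i=c_i(\varrho_i)$ and $\omega_i=x_i/\varrho_i$, with $\omega_i=0$ if $x_i=0$. Both estimators privatize
$$\hat\mu=\sum_ic_i\omega_i .$$
The samples are identically distributed, so $\mathbb E\hat\mu=\mathbb E[x\,\mathbf 1\{s(\|x\|)\le\sqrt d\}]$. By Lemma 4.1, the squared bias is at most $\Psi^2/d$ and the variance is at most $2\Psi^2/d$. Thus
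$$\mathbb E\|\hat\mu-\mu\|^2\le3\Psi^2/d.\tag{5}$$

**Concentrated DP.** User $i$ can move $\hat\mu$ by at most $2\kappa\varepsilon_i$. We output $\hat\mu+N(0,4\kappa^2I_d)$. The noise adds $4\Psi^2/d$ to (5), proving the first half of the theorem.

**Pure DP.** Let $A$ be a $j\times d$ matrix with $j\le d$. For $u\in\mathbb R^j$, put $y_i=A\omega_i$ and $z_i=\langle u,y_i\rangle$. Let $\operatorname{clip}_h$ denote truncation to $[-h,h]$, and define
$$H_A(u)=\sum_i\Big[\operatorname{clip}_{\kappa\varepsilon_i}(c_iz_i)+144\,\kappa\min\{z_i^2,\varepsilon_i\}\,\mathbf 1\{|z_i|>\tfrac14\}\Big],$$
$$F_A(\theta)=\sup_{\|u\|\le\sqrt j/2}\ \big[\langle u,\theta\rangle-H_A(u)\big].$$
The score $F_A$ is convex and grows linearly at infinity. User $i$ can change it by at most $146\kappa\varepsilon_i$.

The next lemma, proved in Appendix B.2, says that a small score forces accuracy and that $A\hat\mu$ has a small score.

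**Lemma 4.3.** *Fix $A$, and let $\|\cdot\|_K$ be the norm whose unit ball is*
$$K=4\operatorname{conv}\{\pm y_1,\dots,\pm y_n\}+\{v\in\mathbb R^j:\|v\|\le2/\sqrt j\}.$$

1. *For every $\theta$, we have $F_A(\theta)\ge\|\theta-A\hat\mu\|_K$.*
2. *With probability at least $1-(2nd)^{-3}$, either $\max_i\|y_i\|>2$ or $F_A(A\hat\mu)\le C\kappa j\Lambda^2$.*

The set $K$ depends on private data, and the algorithm never computes it. Below, $C_0$ and then $C_1$ are sufficiently large universal constants.

**Algorithm 2.**

1. Set $j_0=d$ and $j_{t+1}=\lfloor j_t/16\rfloor$, stopping at the first $T$ with $j_T\le C_0\Lambda$. Put $E_t=C_1\kappa\sqrt{j_t}\,\Lambda^{5/2}$.
2. For $t<T$, draw $B_t\in\mathbb R^{j_{t+1}\times j_t}$ with independent $N(0,1/j_{t+1})$ entries. Set $A_0=I_d$ and $A_{t+1}=B_tA_t$.
3. For $t=T,\dots,0$, sample $\theta_t$ with density proportional to $\exp\big(-F_{A_t}(\theta)/(292\kappa(T+1))\big)$ on $D_t$, where
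$$D_T=\mathbb R^{j_T},\qquad D_t=\{\theta:\|B_t\theta-\theta_{t+1}\|\le E_{t+1}\}\quad(t<T).$$
4. Output the projection of $\theta_0$ onto the unit ball.

Almost surely each $B_t$ is surjective, so each $D_t$ has non-empty interior. Given the earlier draws, each draw is $\boldsymbol\varepsilon/(T+1)$-DP. The algorithm is therefore $\boldsymbol\varepsilon$-DP. Its accuracy is proved in Appendix B.3.

## 5 Algorithms for SCO with Individual Budgets

### 5.1 Smooth Setting

Apply Theorem 3.1 with the oracle of Theorem 4.2 and $G=\sqrt d+R$. Using Lemma 2.3 and the trivial bound $LM^2/2$ on the excess risk, we obtain the following.

**Theorem 5.1.** *Let Assumption 2.2 hold with $L,M,R=O(1)$. Put $\Xi=1$ under CDP and $\Xi=\Lambda^{5/2}$ under pure DP. Algorithm 1 has expected excess risk $O(\min\{1,\Xi\Psi\})$. For $\Omega(1)$-strongly convex losses, it has expected excess risk $O(\min\{1,\Xi^2\Psi^2\})$.*

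### 5.2 Nonsmooth Setting

Under CDP, the weights of Section 4 can be applied directly to the losses, inside the regularized exponential mechanism of [GLL22]. This handles the nonsmooth setting of [ALT24]. The proof is in Appendix B.4.

**Theorem 5.2.** *Let $\mathcal W$ be a convex body of diameter $M$. Suppose each $\ell(\cdot,x)$ is convex with Lipschitz constant $\varrho(x)$, where $\mathbb E\varrho(x)^k\le G^k$. There is an $\boldsymbol\varepsilon$-CDP algorithm with expected excess risk at most $6MG\Psi/\sqrt d$.*

## 6 Lower Bounds

In this section, "private" means either $\boldsymbol\varepsilon$-DP or $\boldsymbol\varepsilon$-CDP, with the corresponding $\Psi$.

### 6.1 Mean Estimation

**Theorem 6.1.** *Let $0<b\le\Psi$. For every private estimator $\tilde\mu$, there is a distribution with bounded $k$-th moments, $\|\mu\|\le b$ and $(\mathbb E\|x\|^k)^{1/k}\le\sqrt d$, such that $\mathbb E\|\tilde\mu-\mu\|\ge cb$.*

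The proof is in Appendix B.5.

### 6.2 Convex and Strongly Convex Losses

**Theorem 6.2.** *There is a loss such that every private algorithm has expected excess risk $\Omega(\min\{1,\Psi\})$ on some distribution satisfying Assumption 2.2 with $L\le1$ and $M=R=2$. There is a $1$-strongly convex loss for which the same holds with $\Omega(\min\{1,\Psi^2\})$.*

*Proof.* Let $\mathcal W$ be the unit ball, $b=\min\{1,\Psi\}$, and $\ell(w,x)=\frac\lambda2\|w-x/\lambda\|^2$ with $\lambda\in\{b,1\}$. The gradient is $\lambda w-x$. For the distributions of Theorem 6.1, Assumption 2.2 holds with $w^*=\mu/\lambda$.

The excess risk of $w$ equals $\|\lambda w-\mu\|^2/(2\lambda)$. By Theorem 6.1 and Jensen's inequality, its expectation is at least $c^2b^2/(2\lambda)$ for one of these distributions. ∎

Taking $b=\lambda=\Psi$ in this proof gives $G\le2\sqrt d$ and excess risk $\Omega(\Psi)$. Hence Theorem 5.2 is also tight up to a constant.

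### 6.3 The Price of Few Privacy Levels

Rounding all budgets down to powers of two at most doubles $\Psi$. A bounded number of levels, however, is not enough.

**Theorem 6.3.** *Let $N\ge2$ be a power of two, and consider either of the following cases.*

- *(a) $d=1$, $2<k<\infty$, either notion of privacy, and $m=k(k-1)/(k-2)$.*
- *(b) $d=N^2$, $2<k\le\infty$, pure DP, and $m=2(k-1)/(k-2)$, read as $2$ for $k=\infty$.*

*There is a profile with $n=\Theta_k(N^2)$ users and $\Psi=O_k(\sqrt{d/n})$ such that, for every $r\ge1$, the rate $\Psi'$ of every $r$-level rounding satisfies*
$$\Psi'\ge\frac{c_k}{r}\,N^{1/(1+rm)}\,\Psi .$$
*The budgets lie in $(0,1]$ in case (a) and in $[1,d]$ in case (b).*

*Proof.* Let $\psi=\sqrt d/N$. For each $u\in\{\psi,2\psi,4\psi,\dots,\sqrt d\}$, create $n_u=\lceil du^{p-2}\psi^{-p}\rceil$ users. Their budget is $u$ in case (a) and $u^2$ in case (b). The quantity inside the ceiling is at least $N^p\ge1$. Since $p<2$, summing a geometric series gives $n=\Theta_k(N^2)$ and
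$$\sum_{u\ge v}n_u\le C_kd\,v^{p-2}\psi^{-p}\qquad\text{for all }v>0.\tag{6}$$

A user in group $u$ has $\iota_i(u)=u^2$. For $s\in[\psi,\sqrt d]$, the group with $u\in(s/2,s]$ gives
$$I(s)\ge n_uu^2\ge d\,(s/(2\psi))^p.$$
Hence $\Psi\le2\psi=O_k(\sqrt{d/n})$.

Now fix a rounding. Write its positive levels as $v_l$ in case (a) and as $v_l^2$ in case (b). Put $\zeta=1$ in case (a) and $\zeta=0$ in case (b). A user at level $l$ contributes at most $\min\{s^2,v_l^{2-\zeta}s^\zeta\}$ to the new sum $I'(s)$, and (6) bounds the number of such users. Therefore
$$I'(s)\le C_kd\,(s/\psi)^p\sum_{l}\min\big\{(s/v_l)^{2-p},\ (v_l/s)^{p-\zeta}\big\}.$$

Let $\Gamma=N^{1/(1+rm)}$, and note that $m=\frac p{2-p}+\frac p{p-\zeta}$. The $l$-th minimum exceeds $\Gamma^{-p}$ only when $\log s$ lies in an open interval of length $m\log\Gamma$. The closed interval $[\log(\Gamma\psi),\log\sqrt d]$ has length $rm\log\Gamma$, so at most $r$ such intervals cannot cover it.

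At an uncovered point $s$, we have $s\ge\Gamma\psi$ and $I'(s)\le C_krd\,(s/(\Gamma\psi))^p$. Substituting in (2) gives $\Psi'\ge c_k\Gamma\psi/r$. ∎

## A Useful Inequalities

We call $h$ *$\sigma^2$-sub-Gaussian* if $\log\mathbb Ee^{t(h-\mathbb Eh)}\le\sigma^2t^2/2$ for all $t$.

**Lemma A.1.** *Let $D\subseteq\mathbb R^j$ be convex with non-empty interior, let $F$ be convex, and let $\theta$ have density proportional to $e^{-F/\tau}$ on $D$. For every $\theta^*\in D$, we have $\mathbb EF(\theta)\le F(\theta^*)+2\tau j$. With probability at least $1-\beta$, we have $F(\theta)\le F(\theta^*)+2\tau(j+\log(1/\beta))$.*

*Proof.* Assume $F(\theta^*)=0$. Contracting $D$ by a factor of two about $\theta^*$ and using convexity gives
$$\int_De^{-F/\tau}\ge2^{-j}\int_De^{-F/(2\tau)}.$$
Thus $\mathbb Ee^{F(\theta)/(2\tau)}\le2^j$. Apply Jensen's and Markov's inequalities. ∎

**Lemma A.2** (Donsker–Varadhan). *We have $\mathbb E_Ph\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^h$. In particular, if $h$ is $\sigma^2$-sub-Gaussian under $Q$, then $\mathbb E_Ph-\mathbb E_Qh\le\sigma\sqrt{2\,\mathrm{KL}(P\|Q)}$.*

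**Lemma A.3** ([LMPV17]). *Let $B\in\mathbb R^{j'\times j}$ have independent $N(0,1/j')$ entries, and let $K\subset\mathbb R^j$ be bounded. Put $\operatorname{rad}(K)=\sup_{v\in K}\|v\|$ and $\operatorname{width}(K)=\mathbb E\sup_{v\in K}\langle g,v\rangle$, where $g$ is standard Gaussian. For $t\ge1$, with probability at least $1-2e^{-t^2}$,*
$$\sup_{v\in K}\big|\|Bv\|-\|v\|\big|\le C\,\big(\operatorname{width}(K)+t\operatorname{rad}(K)\big)/\sqrt{j'}.$$

**Lemma A.4** ([BL00]). *Let $P$ have density proportional to $e^{-V}$ on a convex body, where $V$ is $\eta$-strongly convex. Every $l$-Lipschitz function is $(l^2/\eta)$-sub-Gaussian under $P$.*

## B Omitted Proofs

### B.1 Proof of Theorem 3.1

Write $g=\nabla L_{\mathcal D}(w_0)$, so that
$$L_{\mathcal D}(w)-L_{\mathcal D}(w_0)=\mathbb Ef(w,x)+\langle g,w-w_0\rangle.$$

*Convex losses.* Given $\hat g$, user $i$ can change $\hat L$ by at most $a_iLM^2/2\le\kappa\varepsilon_iLM^2/2$. Step 3 is therefore $\boldsymbol\varepsilon/2$-DP, and privacy follows by composition. Lemma A.1 gives
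$$\mathbb E[\hat L(w^{priv})-\hat L(w^*)]\le4LM^2\Psi.$$

Let $\Delta(w)=\sum_ia_if(w,x_i)-\mathbb Ef(w,x)$. This process vanishes at $w_0$. By Hoeffding's lemma and (4), the increment $\Delta(w)-\Delta(w')$ is $(L^2M^2\Psi^2\|w-w'\|^2/d)$-sub-Gaussian. Dudley's entropy integral over a $d$-dimensional set of diameter $M$ gives $\mathbb E\sup_w|\Delta(w)|\le CLM^2\Psi$.

The claim follows, since the excess risk is at most
$$\hat L(w^{priv})-\hat L(w^*)+2\sup_w|\Delta(w)|+M\|\hat g-g\|.$$

*Strongly convex losses.* Now $\hat L$ is $\lambda$-strongly convex. Given $\hat g$, user $i$ changes it by a $2a_iLM$-Lipschitz function. Its minimizer $\tilde w$ therefore moves by at most $2\kappa\varepsilon_iLM/\lambda$, and step 4 is $\boldsymbol\varepsilon/2$-DP. The noise has second moment
$$d(d+1)(4\kappa LM/\lambda)^2\le32L^2M^2\Psi^2/\lambda^2.$$

Strong convexity and the optimality of $\tilde w$ give $\lambda\|\tilde w-w^*\|\le\|\nabla\hat L(w^*)\|$. Since $\nabla L_{\mathcal D}(w^*)=0$, we have $\nabla\hat L(w^*)=\hat g-g+\nabla\Delta(w^*)$. By (4), $\mathbb E\|\nabla\Delta(w^*)\|^2\le L^2M^2\Psi^2/d$. Finally, the excess risk is at most $\frac L2\|w^{priv}-w^*\|^2$. ∎

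### B.2 Proof of Lemma 4.3

*Part 1.* If $u$ lies in the polar body $K^\circ$, then $\|u\|\le\sqrt j/2$ and $|z_i|\le1/4$ for all $i$. The penalty then vanishes. Since $c_i\le\kappa\varepsilon_i$, no clipping occurs either. Thus $H_A(u)=\langle u,A\hat\mu\rangle$ on $K^\circ$. Taking the supremum over $K^\circ$ proves part 1.

*Part 2.* We bound the amount lost to clipping, one scale at a time.

**Step 1: scales.** Suppose $\max_i\|y_i\|\le2$ and $\|u\|\le\sqrt j/2$, so that $|z_i|\le\sqrt j$. By Lemma 4.1, the $i$-th term is clipped only if $|z_i|>\max\{1,s(\varrho_i)\}$.

Let $\mathcal S$ be the set of numbers $\sqrt j,\sqrt j/2,\sqrt j/4,\dots$ that exceed $1$. For $s\in\mathcal S$, define
$$c_i^s(\varrho)=c_i(\varrho)\,\mathbf 1\{s(\varrho)\le s\},\qquad b_i^s(\varrho)=b_i(\varrho,s)\,\mathbf 1\{s(\varrho)\le s\}.$$
Then
$$\sum_i\big[c_iz_i-\operatorname{clip}_{\kappa\varepsilon_i}(c_iz_i)\big]\le\sum_{s\in\mathcal S}s\sum_ic_i^s(\varrho_i)\,\mathbf 1\{s/2<|z_i|\le s\}.\tag{7}$$
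Lemma 4.1 also gives, for every $\varrho$,
$$0\le c_i^s(\varrho),\,b_i^s(\varrho)\le\kappa s,\qquad\sum_ic_i^s(\varrho)=\sum_ib_i^s(\varrho).\tag{8}$$

**Step 2: one fixed direction.** This step makes no assumption on $\|y_i\|$. Fix $s\in\mathcal S$ and $v\in\mathbb R^j$, and let
$$\chi_i(v)=\mathbf 1\{3s/8<|\langle v,y_i\rangle|\le9s/8\},\qquad W_i(v)=\frac{c_i^s(\varrho_i)-3b_i^s(\varrho_i)}{5\kappa s}\,\chi_i(v).$$
By (8), $|W_i|\le1$ and $W_i^2\le(c_i^s+9b_i^s)\chi_i/(25\kappa s)$. Hence
$$e^{W_i}\le1+W_i+W_i^2\le1+\frac{6\,(c_i^s(\varrho_i)-b_i^s(\varrho_i))\,\chi_i(v)}{25\kappa s}.$$
The samples are identically distributed. By the equality in (8), the expectations of the last fractions sum to zero over $i$. Independence and $1+x\le e^x$ now give
$$\mathbb E\exp\Big(\sum_iW_i(v)\Big)\le1.$$

**Step 3: all directions.** Put $\sigma^2=s^2/(512\log(2n))$. Average the last inequality over $v\sim N(0,\sigma^2I_j)$. By Markov's inequality and Lemma A.2, with probability at least $1-(2nd)^{-4}$, simultaneously for all $u$,
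$$\mathbb E_{v\sim N(u,\sigma^2I_j)}\sum_iW_i(v)\le\frac{\|u\|^2}{2\sigma^2}+4\Lambda.\tag{9}$$
If $\|y_i\|\le2$, then $\Pr_v[|\langle v-u,y_i\rangle|>s/8]\le1/n$. Therefore
$$\mathbf 1\{s/2<|z_i|\le s\}-\tfrac1n\ \le\ \mathbb E_v\chi_i(v)\ \le\ \mathbf 1\{s/4<|z_i|\le5s/4\}+\tfrac1n .$$
Insert these bounds in (9) and multiply by $5\kappa s^2$. Using (8), $s^2\le j$ and $\|u\|^2\le j/4$, we get
$$s\sum_ic_i^s(\varrho_i)\,\mathbf 1\{s/2<|z_i|\le s\}\le3\sum_is\,b_i^s(\varrho_i)\,\mathbf 1\{s/4<|z_i|\le5s/4\}+C\kappa j\Lambda.\tag{10}$$

**Step 4: summing over scales.** When $|z_i|>s/4$, we have $|z_i|>1/4$, and Lemma 4.1 gives
$$s\,b_i^s(\varrho_i)\le\kappa\min\{s^2,\varepsilon_i\}\le16\kappa\min\{z_i^2,\varepsilon_i\}.$$
Each $|z_i|$ lies in $(s/4,5s/4]$ for at most three $s\in\mathcal S$. Summed over $s$, the first term on the right of (10) is thus at most the penalty in $H_A(u)$.

Finally, $|\mathcal S|\le\min\{d,C\Lambda\}$. A union bound over $\mathcal S$, together with (7), gives $\langle u,A\hat\mu\rangle-H_A(u)\le C\kappa j\Lambda^2$ for all $\|u\|\le\sqrt j/2$. ∎

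### B.3 Proof of Theorem 4.2 under Pure DP

Let $K_t$ be the body of Lemma 4.3 for $A_t$. We use the following events, each of which fails with probability at most $(2nd)^{-3}$:

- Lemma A.3 for $B_t$, applied to $K_t$ and to each singleton $\{A_t\omega_i\}$. These sets are independent of $B_t$.
- Part 2 of Lemma 4.3 for each $A_t$. The matrices are independent of the data.
- Lemma A.1 for each draw $\theta_t$, with $\theta^*=A_t\hat\mu$, whenever this point lies in $D_t$.

There are at most $(T+1)(n+3)\le4nd$ events. With probability at least $1-1/n$ none fails, and we assume this from now on.

**Norms.** We have $\|A_{t+1}\omega_i\|\le(1+C\sqrt{\Lambda/j_{t+1}})\|A_t\omega_i\|$. If $T\ge1$, then $j_T\ge C_0\Lambda/32$ and $j_t\ge16j_{t+1}$, so
$$\sum_{t<T}\sqrt{\Lambda/j_{t+1}}\le\tfrac43\sqrt{32/C_0}.$$
For large $C_0$, it follows that $\|A_t\omega_i\|\le2$ for all $t$ and $i$. Consequently $\operatorname{rad}(K_t)\le10$ and $\operatorname{width}(K_t)\le C\sqrt\Lambda$.

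**Induction.** Put $e_t=\theta_t-A_t\hat\mu$. We show that $\|e_t\|\le E_t$ for $t=T,\dots,0$.

First, $A_t\hat\mu\in D_t$. This is immediate for $t=T$, and it is the induction hypothesis for $t<T$. Since $T+1\le C\Lambda$, Lemmas 4.3 and A.1 give
$$\|e_t\|_{K_t}\le F_{A_t}(\theta_t)\le C\kappa j_t\Lambda^2,\tag{11}$$
where $C$ does not depend on $C_1$.

For $t=T$, (11) and $j_T\le C_0\Lambda$ give $\|e_T\|\le10C\kappa j_T\Lambda^2\le E_T$, provided $C_1$ is large enough.

For $t<T$, both $\theta_t$ and $A_t\hat\mu$ lie in $D_t$, so $\|B_te_t\|\le2E_{t+1}\le E_t/2$. By Lemma A.3, (11) and $j_{t+1}\ge j_t/32$,
$$\|e_t\|\le\|B_te_t\|+C\|e_t\|_{K_t}\sqrt{\Lambda/j_{t+1}}\le E_t/2+C\kappa\sqrt{j_t}\,\Lambda^{5/2}\le E_t,$$
again for large $C_1$.

**Conclusion.** We have shown that $\|\theta_0-\hat\mu\|\le C_1\Psi\Lambda^{5/2}/\sqrt d$ with probability at least $1-1/n$. Since $\|\mu\|\le1$, the final projection cannot increase the error, and it caps the error at $2$. By (5),
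$$\mathbb E\|\tilde\mu-\mu\|^2\le\frac{6\Psi^2}d+\frac{2C_1^2\Lambda^5\Psi^2}d+\frac4n .$$
Lemma 2.3 gives $1/n\le\Psi^2/d$, which completes the proof. ∎

### B.4 Proof of Theorem 5.2

Rescale so that $G=1$, and subtract $\ell(w_0,x)$ from each loss. Let
$$h_i(w,x)=\frac{c_i(\varrho(x))}{\varrho(x)}\,\ell(w,x),$$
taken to be zero if $\varrho(x)=0$. This function is convex and $c_i(\varrho(x))$-Lipschitz. Put $\bar L(w)=\sum_i\mathbb Eh_i(w,x)$. By Lemma 4.1, $L_{\mathcal D}-\bar L$ is $(\Psi/\sqrt d)$-Lipschitz.

Set $\lambda=5\Psi/(M\sqrt d)$ and $\tau=4\kappa^2/\lambda$. Sample $w^{priv}\in\mathcal W$ with density proportional to
$$\exp\Big(-\frac1\tau\Big[\sum_ih_i(w,x_i)+\frac\lambda2\|w-w_0\|^2\Big]\Big).$$

**Privacy.** Replace $x_i$ by $x_i'$, and let $c_i,c_i'$ be the two Lipschitz constants. The output law changes from $P$ to $P'\propto Pe^{-h}$, where $h$ is Lipschitz with constant $l=(c_i+c_i')/\tau$. Lemma A.4 with $\eta=\lambda/\tau$ gives
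$$D_\alpha(P\|P')=\frac{\log\mathbb E_Pe^{(\alpha-1)h}}{\alpha-1}+\log\mathbb E_Pe^{-h}\le\frac{\alpha l^2}{2\eta}\le\frac{\alpha\varepsilon_i^2}2 .$$

**Utility.** By symmetry, $\mathrm{KL}(P'\|P)\le l^2/(2\eta)$. Lemmas A.2 and A.4 then give
$$(\mathbb E_{P'}-\mathbb E_P)\,h_i(\cdot,x_i)\le c_i(c_i+c_i')/\lambda.$$
Take $x_i'$ to be an independent sample and sum over $i$. By Lemma 4.1,
$$\mathbb E\Big[\bar L(w^{priv})-\sum_ih_i(w^{priv},x_i)\Big]\le\frac2\lambda\sum_i\mathbb Ec_i^2\le\frac{4\Psi^2}{d\lambda}.$$
Combining this with Lemma A.1, the expected excess risk is at most
$$2\tau d+\frac{\lambda M^2}2+\frac{4\Psi^2}{d\lambda}+\frac{M\Psi}{\sqrt d}\le\frac{6M\Psi}{\sqrt d}.\qquad∎$$

### B.5 Proof of Theorem 6.1

It suffices to treat $b=\Psi$, since we can then scale the data by $b/\Psi\le1$. Let $s$ attain the maximum in (2), and put $q_0=\min\{1,d/I(s)\}$. Thus $\Psi=sq_0^{1/p}$.

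For $0<q\le q_0$ and $\theta\in[-1,1]^d$, let $\mathcal D_\theta$ be the law of
$$x=\tfrac12q^{-1/k}\,\xi\,Y.$$
Here $\xi\sim\mathrm{Bernoulli}(q)$, and $Y\in\{\pm1\}^d$ is independent of $\xi$, with independent coordinates and mean $\theta$.

Each coordinate of $x$ has $L_k$ norm $1/2$, so both moment conditions hold. The mean is $\mu=\frac12q^{1/p}\theta$. Its norm is at most $\Psi$ whenever $\|\theta\|\le s$.

**Case 1: CDP, or pure DP with $s\le1$.** In this case the estimator is $\boldsymbol\varepsilon$-CDP and $\iota_i(s)=\min\{s^2,\varepsilon_is\}$. Take $q=q_0$ and $\gamma=s/(12\sqrt d)$. Let $U=\{i:\varepsilon_i\ge s\}$, and let $V$ be its complement. Then
$$q|U|s^2+qs\sum_{i\in V}\varepsilon_i=qI(s)\le d.\tag{12}$$

Draw the coordinates of $\theta$ independently from the density $\gamma^{-1}\cos^2(\pi t/(2\gamma))$ on $[-\gamma,\gamma]$. Their joint density $\varphi$ vanishes on the boundary of the cube and satisfies $\mathbb E\|\nabla\log\varphi\|^2=\pi^2d/\gamma^2$.

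Let $\hat\theta$ be the projection of $2q^{-1/p}\tilde\mu$ onto $[-\gamma,\gamma]^d$. The score of sample $i$ is the vector $Z_i$ with coordinates $\xi_i(Y_{ij}-\theta_j)/(1-\theta_j^2)$. The sample space is finite, so we can integrate by parts in each $\theta_j$ to obtain
$$d=\mathbb E\Big\langle\hat\theta-\theta,\ \sum_{i\in U}Z_i+\sum_{i\in V}Z_i+\nabla\log\varphi(\theta)\Big\rangle.\tag{13}$$

*Users in $U$.* Given $\theta$, the $Z_i$ are independent and centered, with $\mathbb E\|Z_i\|^2\le\frac43qd$. Also $\|\hat\theta-\theta\|\le2\gamma\sqrt d=s/6$. By Cauchy–Schwarz and (12), these users contribute at most
$$\frac s6\sqrt{\tfrac43qd|U|}\le d/4.$$

*Users in $V$.* Fix $i\in V$, and condition on $\theta$, the other samples, and $\xi_i=1$. Let $P$ be the law of $(Y_i,\hat\theta)$. Let $Q$ be its law when the estimator receives $0$ in place of $x_i$. Privacy gives $\mathrm{KL}(P\|Q)\le\varepsilon_i^2/2$.

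Under $Q$, the variables $Y_i$ and $\hat\theta$ are independent. By Hoeffding's lemma, $\langle\hat\theta-\theta,Z_i\rangle$ is then centered and $(\frac83\gamma\sqrt d)^2$-sub-Gaussian. Lemma A.2 bounds its mean under $P$ by $\frac83\gamma\sqrt d\,\varepsilon_i=\frac29s\varepsilon_i$.

Since $Z_i=0$ when $\xi_i=0$, these users contribute at most $\frac29qs\sum_{i\in V}\varepsilon_i\le d/4$, by (12).

The last term of (13) is therefore at least $d/2$. Cauchy–Schwarz gives $\mathbb E\|\hat\theta-\theta\|^2\ge\gamma^2d/(4\pi^2)$. As $\|\hat\theta-\theta\|\le2\gamma\sqrt d$, it follows that $\mathbb E\|\hat\theta-\theta\|\ge\gamma\sqrt d/(8\pi^2)$. Hence
$$\mathbb E\|\tilde\mu-\mu\|\ge\tfrac12q^{1/p}\,\mathbb E\|\hat\theta-\theta\|\ge c\Psi.$$

**Case 2: pure DP with $s>1$.** Now $\iota_i(s)=\min\{s^2,\varepsilon_i\}$. Take $q=q_0/8$, $\gamma=s/\sqrt d$ and $\theta=\gamma\nu$, where $\nu$ is uniform on $\{\pm1\}^d$. Let $U=\{i:\varepsilon_i\ge s^2\}$, and let $V$ be its complement. Write $\mathrm{MI}$ for mutual information.

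Since $\mathrm{KL}(\mathcal D_\theta\|\mathcal D_0)\le qd\gamma^2=qs^2$, we have $\mathrm{MI}(\nu;x_U)\le q|U|s^2$.

For the other users, compare the output with the output obtained when every sample in $V$ is replaced by zero. Changing the nonzero samples one at a time bounds the log-likelihood ratio by $\sum_{i\in V}\varepsilon_i\xi_i$. Therefore
$$\mathrm{MI}(\nu;\tilde\mu\mid x_U)\le\mathrm{MI}(x_V;\tilde\mu\mid x_U)\le q\sum_{i\in V}\varepsilon_i .$$
Adding the two bounds gives $\mathrm{MI}(\nu;\tilde\mu)\le qI(s)\le d/8$.

The bits $\nu_j$ are independent, so $\sum_j\mathrm{MI}(\nu_j;\tilde\mu)\le d/8$. By Pinsker's inequality,
$$\Pr[\operatorname{sign}\tilde\mu_j=\nu_j]\le\tfrac12+\sqrt{\mathrm{MI}(\nu_j;\tilde\mu)/2}.$$
By concavity of the square root, the expected number of wrong signs is at least $d/4$. Each wrong sign adds at least $\frac12q^{1/p}\gamma$ to $\|\tilde\mu-\mu\|_1$. Hence
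$$\mathbb E\|\tilde\mu-\mu\|\ge\frac1{\sqrt d}\cdot\frac d4\cdot\frac12q^{1/p}\gamma\ge\frac\Psi{64}.$$

In both cases the bound holds on average over $\theta$, and so it holds for some $\theta$. ∎
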